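# Optimal Eigenvalue Gaps and the Stability of Neural Networks on Typical Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability bounds for manifold neural networks have been obtained by dividing the Laplace–Beltrami spectrum into finitely many groups of nearby eigenvalues. This presupposes that the gaps between consecutive eigenvalues tend to zero, which does not follow from Weyl's law and is false on the round sphere. We prove that, on any closed manifold of dimension $d\ge2$, almost every smooth metric with an elliptic closed geodesic satisfies $\lambda_{k+1}-\lambda_k=O(k^{2/d-1+\varepsilon})$ for every $\varepsilon>0$. The exponent is that of the mean spacing, so it is optimal. The hypothesis holds on a $C^2$-open and $C^1$-dense set of metrics, and for all metrics near a round sphere or a flat torus. For $d\ge3$ we deduce the exact growth exponent of the number of eigenvalue groups and a sharp trade-off between the stability and the discriminability of manifold filters.

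## I. Introduction

Manifold neural networks (MNNs) process signals on curved domains by alternating pointwise nonlinearities with filters that are functions of the Laplace–Beltrami operator $\mathcal L$. They are used for learning on shapes and as limit models of large geometric graphs [1]–[3]. Since the domain is rarely known exactly, one needs to know how finely a filter can resolve the spectrum while staying insensitive to errors in $\mathcal L$.

Wang, Ruiz and Ribeiro [1] approach this question by cutting the spectrum at every gap longer than a threshold $\alpha$ and using filters that are constant on each piece. Their stability constants grow with the number of pieces. To make this number finite, [1, Proposition 1] asserts that for $d\ge3$ all gaps beyond an index of order $\alpha^{-d/(d-2)}$ are at most $\alpha$. The assertion reappears in [2] and is attributed to Weyl's law. However, Weyl's law only controls the average gap. On the round sphere the distinct eigenvalues are $j(j+d-1)$, so the number of pieces is infinite for every $\alpha$. It is thus unclear on which manifolds the theory applies.

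We show that the assertion, with its exponent correct up to an arbitrarily small loss, holds for almost every smooth metric that has an elliptic closed geodesic (Theorem 1). For these metrics the number of pieces is $\alpha^{-d/(d-2)+o(1)}$ (Theorem 2). Moreover, a filter with stability constant $S\ge1$ that passes an eigenvalue $\lambda$ must pass roughly $\lambda^{d/2-1}/S$ modes or more, and this is attained (Theorem 3). Such metrics exist in abundance on every manifold (Proposition 1).

Related work on stability includes the graph analysis in [4]. Regarding gaps, Hörmander's remainder estimate [5] gives $\lambda_{k+1}-\lambda_k=O(\lambda_k^{1/2})$ for every metric, and [6] gives $o(\lambda_k^{1/2})$ generically. The best bound we know of for typical metrics gains a power of $\log\lambda_k$ and follows from Canzani and Galkowski [7], who need no hypothesis on geodesics. These bounds all diverge, whereas ours is $\lambda_k^{1-d/2+\varepsilon}$. Gaps are known to tend to zero on irrational flat tori with $d\ge5$ [8], [9]. We know of no earlier manifold with $d\ge3$ for which the optimal exponent was established.

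The proof draws on several classical ideas. Quasimodes along elliptic geodesics go back to [10]–[12]. The normal form is that of Guillemin [13] and Zelditch [14], organized as in [15]. We rederive it because we need large quantum numbers and control of the dependence on the metric. Perturbation of return maps is due to Klingenberg and Takens [16]. Averaging over parameters to study spacings appears in [17], and limited independence of the values of a random polynomial in [18]. The new step is to show that the quasimodes of a single geodesic reach every spectral window slightly longer than the mean spacing.

Section II gives the definitions. Section III states the gap theorem and derives its consequences for filters and networks. Section IV describes metrics to which it applies, and Section V concludes. The gap theorem is proved in the Appendix.

## II. Preliminary Definitions

### A. Manifolds and their spectra

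Let $\mathcal M$ be a closed connected manifold of dimension $d\ge2$ with a smooth metric $g$. The operator $\mathcal L=\mathcal L_g=-\operatorname{div}\nabla$ has eigenvalues $0=\lambda_1\le\lambda_2\le\cdots$ and orthonormal eigenfunctions $\phi_k$. Weyl's law states that $\lambda_k\sim c\,k^{2/d}$ with $c>0$. Applying it to $\lambda_{2k}-\lambda_k$ shows that every metric satisfies, for large $k$,

$$\max_{k\le j<2k}(\lambda_{j+1}-\lambda_j)\ge c'k^{2/d-1}.\tag{1}$$

The linearized return map of a closed geodesic is a symplectic matrix of size $2(d-1)$, whose eigenvalues are called *multipliers*. The geodesic is *elliptic* if all its multipliers have modulus one. We allow repeated multipliers and Jordan blocks.

We identify a metric with its Hamiltonian $p=|\cdot|_g^2$, a smooth quadratic form on the cotangent bundle.

**Definition 1 (Almost every metric).** Let $b,b_1,b_2,\dots$ be smooth quadratic forms on $T^*\mathcal M$ such that $\|b_i\|_{C^i}\le2^{-i}$ and the $b_i$ span a $C^\infty$-dense subspace. Set

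$$p_\omega=b+\sum_{i\ge1}\omega_ib_i,$$

with $\omega_i$ independent and uniform on $[-1,1]$. A property holds for *almost every metric* if, for every such choice of forms, the probability that $p_\omega$ is a metric violating it is zero.

Such a property is prevalent in the sense of [19]. It holds on a $C^\infty$-dense set, because $b$ is arbitrary and the $b_i$ can be scaled down.

### B. Manifold filters and neural networks

A bounded Borel response $h:\mathbb R\to\mathbb R$ defines the filter $h(\mathcal L)f=\sum_k h(\lambda_k)\langle f,\phi_k\rangle\phi_k$. An MNN $\Phi(\mathcal L,f)$ is a cascade of $L$ layers

$$f_l^{i}=\sigma\Big(\sum_j h_l^{ij}(\mathcal L)f_{l-1}^{j}\Big),$$

with one input, one output and $F$ features in each hidden layer. The nonlinearity $\sigma$ is 1-Lipschitz with $\sigma(0)=0$.

**Definition 2 (Groups and FDT filters [1]).** The *$\alpha$-groups* are the pieces obtained by cutting the spectrum at every gap longer than $\alpha$. An *$\alpha$-frequency difference threshold* ($\alpha$-FDT) filter has a response that is constant on the convex hull of each group. We write $N(\alpha)$ for the number of groups, which is $D+N$ in [1], and set $k(\alpha)=\sup\{k:\lambda_{k+1}-\lambda_k>\alpha\}$.

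**Definition 3 (Stability constant and width).** The stability constant and the width of a filter are

$$S(h)=\sup_{\mathbf A}\frac{\|h(\mathcal L+\mathbf A)-h(\mathcal L)\|}{\|\mathbf A\|},\qquad W(h)=\sum_j h(\lambda_j)^2,$$

where $\mathbf A$ ranges over nonzero bounded self-adjoint operators.

The width is the effective number of modes that the filter passes. A filter that isolates a single mode has width one.

## III. Eigenvalue Gaps and Stability

### A. Optimal eigenvalue gaps

**Assumption 1.** The metric has at least one elliptic closed geodesic.

**Theorem 1 (Optimal gaps).** *Let $\mathcal M$ be a closed connected manifold of dimension $d\ge2$. For almost every smooth metric satisfying Assumption 1, and for every $\varepsilon>0$, there is a constant $C$ such that*

$$\lambda_{k+1}-\lambda_k\le C\lambda_k^{\,1-d/2+\varepsilon}\qquad\text{for all }k\ge2.\tag{2}$$

*Equivalently, $\lambda_{k+1}-\lambda_k=O(k^{2/d-1+\varepsilon})$ for every $\varepsilon>0$.*

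*Proof.* See the Appendix. ∎

By (1), no metric has a smaller exponent. The round sphere satisfies Assumption 1, so "almost every" cannot be replaced by "every".

One geodesic suffices because it carries many quasimodes, that is, approximate eigenfunctions. At frequency $\mu=\sqrt\lambda$, each of its $d-1$ transverse oscillators can be excited up to level $\mu^{1-\delta}$. This gives almost $\mu^{d-1}$ quasimodes per unit of frequency, which is almost the density of the whole spectrum. Their positions are governed by the values modulo one of a polynomial of high degree. A random metric makes all coefficients of this polynomial random, and then the values are very unlikely to miss any window.

### B. Number of eigenvalue groups

**Theorem 2 (Number of groups).** *Let $d\ge3$, and let $g$ satisfy (2) for every $\varepsilon>0$. Then $N(\alpha)$ is finite for every $\alpha>0$, and as $\alpha\to0$,*

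$$N(\alpha)=\alpha^{-d/(d-2)+o(1)},\qquad k(\alpha)=\alpha^{-d/(d-2)+o(1)}.$$

*Proof.* A gap longer than $\alpha$ at index $k$ requires $\alpha<Ck^{2/d-1+\varepsilon}$. This gives the upper bound on $k(\alpha)$. Since $N(\alpha)\le k(\alpha)+1$, it remains to bound $N(\alpha)$ from below.

For large $\Lambda$ there are at most $C_0\Lambda^{d/2}$ eigenvalues up to $\Lambda$. Choose $\Lambda$ so that $C_0\alpha\Lambda^{d/2}=\Lambda/4$, which gives $\Lambda\asymp\alpha^{-2/(d-2)}$. Gaps of length at most $\alpha$ then cover at most half of $[\Lambda/2,\Lambda]$. The rest is covered by longer gaps, each of length $O(\Lambda^{1-d/2+\varepsilon})$ by (2). Hence $N(\alpha)\ge c\Lambda^{d/2-\varepsilon}$. ∎

Theorem 2 supplies the finiteness needed in the filter and network bounds of [1, Theorems 1 and 2], and it evaluates the factor $D+N$ that appears in them. It also shows the cost of grouping. Every $\alpha$-FDT filter acts as a multiple of the identity on all modes beyond the first $k(\alpha)$.

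### C. Stability and discriminability

A similar limitation holds for all filters, whether or not they are FDT.

**Theorem 3 (Sharp trade-off).** *Let $d$ and $g$ be as in Theorem 2, and fix $\varepsilon>0$. The following hold for all sufficiently large $k$ and $\Lambda$.*

1. *Every filter satisfies $|h(\lambda_{k+1})-h(\lambda_k)|\le S(h)\,\lambda_k^{1-d/2+\varepsilon}$.*
2. *If $S\ge1$, $S(h)\le S$ and $h(\lambda_k)=1$, then $S\cdot W(h)\ge\lambda_k^{d/2-1-\varepsilon}$.*
3. *If $1\le S\le\Lambda^{d/2-1-\varepsilon}$, there are an eigenvalue $\lambda_j\in[\Lambda,2\Lambda]$ and a response $0\le h\le1$ with $h(\lambda_j)=1$, $S(h)\le S$ and $S\cdot W(h)\le C\Lambda^{d/2-1}$. The constant $C$ depends only on $g$.*

*Proof.* The perturbation $\mathbf A=(\lambda_j-\lambda_k)\langle\cdot,\phi_k\rangle\phi_k$ moves the eigenvalue of $\phi_k$ to $\lambda_j$. Therefore

$$|h(\lambda_j)-h(\lambda_k)|\le S(h)\,|\lambda_j-\lambda_k|.$$

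Together with (2), applied with $\varepsilon/2$, this proves part 1.

In part 2, the same inequality gives $h\ge1/2$ at every eigenvalue in $[\lambda_k,\lambda_k+1/(2S)]$. The gaps that start at these eigenvalues cover the interval. By (2) there are at least $c\lambda_k^{d/2-1-\varepsilon/2}/S$ of them, which proves the claim.

For part 3, take $\chi\in C_c^\infty(\mathbb R)$ with $0\le\chi\le1$ and $\chi(0)=1$. Write $\chi(x)=\int\hat\chi(t)e^{itx}dt$ and dilate $\chi$ so that $\int|t\hat\chi(t)|\,dt\le1$. Duhamel's formula gives $\|e^{it(\mathcal L+\mathbf A)}-e^{it\mathcal L}\|\le|t|\,\|\mathbf A\|$. Hence $h(\lambda)=\chi(S(\lambda-\lambda_j))$ has $S(h)\le S$.

By (2), each of $\lfloor S\Lambda\rfloor$ disjoint intervals of length $1/S$ in $[\Lambda,2\Lambda]$ contains an eigenvalue. Center one such filter at an eigenvalue in each interval. The supports have bounded overlap and lie in $[0,3\Lambda]$, so the widths sum to $O(\Lambda^{d/2})$. One of the filters therefore has width $O(\Lambda^{d/2-1}/S)$. ∎

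On the round sphere, the filter in this proof separates adjacent eigenspaces with stability constant $O(\lambda^{-1/2})$. After almost any small perturbation of the metric, part 1 shows that separating adjacent eigenvalues costs at least $\lambda^{d/2-1-\varepsilon}$, wherever the cut is placed at high frequency.

If all filters of an MNN have $|h|\le1$ and $S(h)\le S$, the layerwise induction of [1], [4] gives

$$\|\Phi(\mathcal L+\mathbf A,f)-\Phi(\mathcal L,f)\|\le LF^{L-1}S\,\|\mathbf A\|\,\|f\|.$$

Theorem 3 determines how selective the layers of such a network can be. It does not limit what the nonlinearities can add.

## IV. Manifolds with Elliptic Geodesics

**Proposition 1.** *Assumption 1 holds*

1. *on a $C^2$-open and $C^1$-dense set of smooth metrics on every closed manifold;*
2. *for every metric on the sphere $S^d$ with sectional curvatures in $(9/16,1]$;*
3. *for every metric in a $C^2$-neighborhood of a flat torus.*

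*Proof.* Part 2 is a theorem of Ballmann, Thorbergsson and Ziller [20]; see also [21].

For part 1, having a closed geodesic with distinct multipliers of modulus one is a $C^2$-open condition. To prove density, take a closed geodesic, which exists by [22], and an arc of it without self-intersections. Use the Fermi coordinates of Appendix A and add $\chi(y/\rho)\langle B(t)y,y\rangle\xi^2$ to $p$. Here $\chi$ is a cutoff and $B(t)$ is any smooth symmetric matrix supported on the arc. The change is $O(\rho)$ in $C^1$, and it adds $B(t)$ to the curvature matrix in the Jacobi equation.

We can therefore approximate the transfer matrix of any piecewise constant curvature with impulses. An impulse, and a quarter period at curvature $w^2\,\mathrm{Id}$, give respectively

$$\begin{pmatrix}\mathrm{Id}&0\\B&\mathrm{Id}\end{pmatrix},\qquad J_w=\begin{pmatrix}0&w^{-1}\mathrm{Id}\\-w\,\mathrm{Id}&0\end{pmatrix}.$$

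The product $J_wJ_{w^2}^3J_w=J_1$ takes time $O(1/w)$, and a full period gives the identity in any prescribed time. The shears and $J_1$ generate the symplectic group as a semigroup. The attainable return maps are thus dense in that group, and some have distinct multipliers of modulus one.

For part 3 we use a standard index argument, in the spirit of [20]. Let $e_1,\dots,e_d$ be a basis of the lattice and $\Sigma$ the span of $e_1,\dots,e_{d-1}$. For nearby $x,x'\in\Sigma$, let $s(x,x')$ be the length of the nearly straight geodesic from $x$ to $x'+e_d$. This function generates the return map and is $C^2$-close to $|x'+e_d-x|$. A maximum of the periodic function $s(x,x)$ gives a closed geodesic. Its multipliers are the roots of $\det H(z)$, where

$$H(z)=s_{11}+s_{22}+z\,s_{12}+z^{-1}s_{21}$$

is formed from the Hessian blocks of $s$. This matrix is Hermitian for $|z|=1$. Maximality gives $H(1)\le0$. Closeness to the flat metric gives $H(-1)>0$ and $\det s_{12}\ne0$.

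For small $\beta>0$, the matrix $H(z)-\beta\,\mathrm{Id}$ passes from negative definite to positive definite along each half of the unit circle. Its determinant thus has $d-1$ roots on each half, counted with multiplicity, and these are all its roots. Letting $\beta\to0$ finishes the proof. ∎

In particular, almost every metric near the round sphere has optimal gaps, although the sphere itself has gaps of the largest possible order. On surfaces the assumption is broader still: a $C^2$-generic metric either satisfies it or has an Anosov geodesic flow [23].

## V. Conclusions

For almost every smooth metric with an elliptic closed geodesic, every eigenvalue gap is at most the mean spacing times $k^{o(1)}$. For $d\ge3$ this justifies the spectral grouping behind FDT filters, determines the number of groups, and gives a sharp relation between the stability and the width of a filter. The constants in (2) are not effective. The theorem also says nothing about metrics without elliptic closed geodesics, such as those of negative curvature, and we do not know whether their gaps typically tend to zero.

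## Appendix: Proof of Theorem 1

Throughout, $n=d-1$ and $\|x\|_{\mathbb T}$ is the distance from $x$ to the nearest integer. Closed geodesics have unit speed and are primitive. This loses nothing, since a geodesic is elliptic whenever one of its iterates is.

### A. Regular geodesics

Let $\gamma$ be a closed geodesic of length $\ell$. A parallel orthonormal normal frame gives Fermi coordinates $(t,y)\in\mathbb R\times\mathbb R^n$ on an immersed tube around $\gamma$. They satisfy $(t+\ell,y)\sim(t,Oy)$ for an orthogonal matrix $O$. With dual variables $(\xi,\eta)$ and curvature matrix $\mathcal K(t)$,

$$p=\big(1+\langle\mathcal K(t)y,y\rangle+O(|y|^3)\big)\xi^2+|\eta|^2+O\big(|y|^2(|\xi||\eta|+|\eta|^2)\big).\tag{3}$$

Let $\Psi(t)$ be the linear flow of $Q=\frac12(|\eta|^2+\langle\mathcal K(t)y,y\rangle)$ and let $\tilde O=\operatorname{diag}(O,O)$. The linearized return map is $\Pi=\tilde O\Psi(\ell)\in\mathrm{Sp}(2n,\mathbb R)$.

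The geodesic has finitely many self-intersections. A closed time interval that avoids them is called *simple*. All perturbations written in Fermi coordinates are supported over a simple interval and multiplied by a cutoff equal to one near $y=0$. They are then well defined on $\mathcal M$.

Write $I_j=(y_j^2+\eta_j^2)/2$, and let $R_\theta$ be the time-one flow of $\theta\cdot I$. For a symplectic matrix $T$, let $a_j,a_j'\in\mathbb R^n$ be the $y$-components of its columns $j$ and $n+j$. Define

$$q_j(\zeta)=(\zeta\cdot a_j)^2+(\zeta\cdot a_j')^2,\qquad\zeta\in\mathbb R^n.\tag{4}$$

**Definition 4 (Regular geodesic).** A symplectic matrix is *regular* if it equals $TR_\theta T^{-1}$, where $\theta_1,\dots,\theta_n,2\pi$ are rationally independent and the Jacobian determinant of $q=(q_1,\dots,q_n)$ is not identically zero. A closed geodesic is regular if $\Pi$ is regular for some base point.

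The return map may be computed on any hypersurface transverse to $\gamma$ at the base point. Changing the hypersurface conjugates $\Pi$ by a symplectic matrix that transforms $y$ by an invertible linear map. This only changes $q$ by a linear substitution.

We use the following *localization principle* twice. The pairs $(\omega,\gamma)$, with $\gamma$ a closed geodesic of the metric $p_\omega$, form a separable metrizable space when $\gamma$ is described by an initial covector and its length. Let $\mathcal Z$ be a Borel set of such pairs. Suppose each point of $\mathcal Z$ has a neighborhood $U$ and an integer $J$ such that, for every fixed tail $(\omega_i)_{i>J}$, the projection of $\mathcal Z\cap U$ is Lebesgue null in $\omega'=(\omega_1,\dots,\omega_J)$. Then the projection of $\mathcal Z$ has probability zero. Indeed, countably many neighborhoods cover $\mathcal Z$, projections of Borel sets are measurable, and Fubini's theorem applies.

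Below, "$C^1$ in the metric" refers to a $C^r$ norm with $r$ finite. Suppose such a map has finite-dimensional target and surjective derivative at some metric. By density, the derivative is already surjective on the span of finitely many $b_i$, and it remains so at nearby metrics.

**Lemma 1.** *For almost every metric, every elliptic closed geodesic is regular.*

*Proof.* Let $\mathcal N\subset\mathrm{Sp}(2n,\mathbb R)$ consist of the matrices that have spectrum on the unit circle and are not regular. We first show that $\mathcal N$ is null.

Matrices with a repeated eigenvalue form a proper algebraic subset. The other matrices in $\mathcal N$ lie in the image of $(T,\theta)\mapsto TR_\theta T^{-1}$. Both this map and (4) are unchanged when $T$ is multiplied on the right by an element of the torus $\mathbb T^n=\{R_\theta\}$. We thus get a smooth map on $(\mathrm{Sp}(2n,\mathbb R)/\mathbb T^n)\times\mathbb R^n$, which has the same dimension as the target. The rationally dependent $\theta$ form a null set. So do the $T$ whose Jacobian vanishes identically, because this condition is algebraic and fails at $T=\mathrm{Id}$, where $q_j=\zeta_j^2$. Hence $\mathcal N$ is null.

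Now fix a metric $g_0$ and any closed geodesic of it. For $g$ near $g_0$, let $\mathcal R_g(z)$ be the return map to $\{t=0\}$ after one revolution, in the coordinates $z=(y,\eta)$ of $g_0$. We claim that

$$g\mapsto\big(\mathcal R_g(0),\,d\mathcal R_g(0)\big)\in\mathbb R^{2n}\times\mathrm{Sp}(2n,\mathbb R)\tag{5}$$

has surjective derivative at $g_0$.

On $\{p=1\}$, with $t$ as time, $z$ follows the Hamiltonian $-\xi(t,z)$ obtained by solving $p=1$. A variation $\dot p$ changes this Hamiltonian by $\dot p/\partial_\xi p$. Take $\dot p$ to be $\chi(t)$ times a linear combination of

$$y_i\xi^2,\quad\eta_i\xi,\quad y_iy_j\xi^2,\quad y_i\eta_j\xi,\quad\eta_i\eta_j.$$

By (3), the change is $\frac12\chi(t)f(z)+O(|z|^3)$, where $f$ is an arbitrary polynomial of degree at most two with $f(0)=0$. As $\chi$ tends to a Dirac mass, this inserts into the flow a Hamiltonian vector field with an arbitrary 1-jet at the origin. Composition with the fixed symplectic maps before and after that time is a local diffeomorphism of the space of symplectic 1-jets. The claim follows.

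Choose $J$ so that the derivative of (5) in $\omega'$ is surjective, and fix a nearby tail. Locally,

$$\mathcal Y=\{(\omega',z):\mathcal R_g(z)=z\}$$

is a manifold of dimension $J$, and $d\mathcal R_g(z)$ is a submersion from $\mathcal Y$ to $\mathrm{Sp}(2n,\mathbb R)$. The preimage of $\mathcal N$ is null in $\mathcal Y$. Its projection to $\mathbb R^J$ is also null, since the dimensions agree. The localization principle finishes the proof. ∎

### B. Quasimodes with large quantum numbers

**Lemma 2.** *Let $g_0$ have a regular closed geodesic and let $K\ge1$. For $g$ near $g_0$ there is a real polynomial $P_g(x,\hbar)$, of degree at most $K$ in $x\in\mathbb R^n$ and with coefficients that are $C^1$ in $g$, with the following properties.*

*(a) Fix $g$, $0<\delta<1$ and $C_0$. For small $\hbar>0$ and every $m\in\mathbb N_0^n$ with $|m|\le C_0\hbar^{\delta-1}$,*

$$\operatorname{dist}\big(1,\hbar^2\operatorname{spec}\mathcal L_g\big)\le C\Big(\hbar\,\big\|P_g(\hbar m,\hbar)/\hbar\big\|_{\mathbb T}+\hbar^{\delta K}\Big).$$

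*(b) The derivative of $g\mapsto P_g(\cdot,0)$ at $g_0$ maps onto the polynomials of degree at most $K$.*

*Proof.* The multipliers are distinct and different from $\pm1$. The geodesic therefore persists under perturbation, with $\Pi=TR_\theta T^{-1}$, and $T,\theta$ can be chosen as smooth functions of $\Pi$. We shrink the neighborhood of $g_0$ so that

$$\theta\cdot\nu\notin2\pi\mathbb Z\qquad\text{for }\nu\in\mathbb Z^n,\ 0<|\nu|_1\le2K.\tag{6}$$

**Step 1: expansion.** Write $D=-\mathrm i\partial$. Let $\mathcal D_j$ be the span of the operators

$$f(t)\,y^a(\hbar D_y)^b(\hbar D_t)^c\,\hbar^e,\qquad|a|+|b|+2c+2e=j,$$

with $f$ smooth. We call $j$ the *weight*. Then $\mathcal D_i\mathcal D_j\subset\mathcal D_{i+j}$ and $\hbar^{-1}[\mathcal D_i,\mathcal D_j]\subset\mathcal D_{i+j-2}$. The formally symmetric elements are those with real Weyl symbols. We write $\tau$ for the symbol of $\hbar D_t$, and hats for Weyl quantizations.

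With $|g|$ the determinant of the metric in Fermi coordinates, the operator

$$H=\tfrac12e^{-\mathrm it/\hbar}|g|^{1/4}(\hbar^2\mathcal L_g-1)|g|^{-1/4}e^{\mathrm it/\hbar}$$

is symmetric for $dt\,dy$. Its Weyl symbol is $\frac12(p(t,y,1+\tau,\eta)-1)$ plus $\hbar^2$ times a function of $(t,y)$. By (3), Taylor expansion in $y$ gives $H\sim H_2+H_3+\cdots$ with symmetric $H_j\in\mathcal D_j$ and $H_2=\hbar D_t+\hat Q$.

**Step 2: the quadratic part.** Put $T(t)=\Psi(t)TR_{-t\theta/\ell}$, so that $T(t+\ell)=\tilde O^{-1}T(t)$. Lift this path continuously to metaplectic operators $\hat T(t)$ on $L^2(\mathbb R^n)$ [24, Ch. 4]. These operators are unitary. Conjugation by them substitutes $T(t)(y,\hbar D_y)$ for $(y,\hbar D_y)$, and

$$\hat T^{-1}H_2\hat T=\hbar D_t+\theta\cdot\hat I/\ell.$$

This conjugation therefore preserves weights. The operators $\tilde H_j=\hat T^{-1}H_j\hat T$ are symmetric and have $\ell$-periodic coefficients.

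The operator $U_Of(y)=f(Oy)$ is metaplectic up to a fourth root of unity. Hence $\hat T(t+\ell)=e^{2\pi\mathrm i\kappa}U_O\hat T(t)$ for a constant $\kappa\in\frac14\mathbb Z$, independent of $\hbar$ and locally independent of $g$. It follows that $e^{\mathrm it/\hbar}\hat T(t)v(t)$ respects the identification on the tube exactly when

$$v(t+\ell)=e^{-\mathrm i\ell/\hbar-2\pi\mathrm i\kappa}\,v(t).$$

We give these functions the norm of $L^2([0,\ell]\times\mathbb R^n)$. An orthonormal basis is

$$v_{\tau,m}=\ell^{-1/2}e^{\mathrm i\tau t/\hbar}\varphi_m(y),\qquad\frac{\ell(1+\tau)}{2\pi\hbar}+\kappa\in\mathbb Z,\tag{7}$$

where the Hermite functions $\varphi_m$ satisfy $\hat I_j\varphi_m=\hbar(m_j+\frac12)\varphi_m$.

**Step 3: the normal form.** Write $\operatorname{ad}V=(\mathrm i/\hbar)[V,\cdot\,]$ and work modulo weights above $2K$. For $V\in\mathcal D_j$ with $j\ge3$, applying $e^{\operatorname{ad}V}$ leaves the terms of weight below $j$ unchanged. From the symbol of weight $j$ it subtracts the derivative of the symbol of $V$ along the flow of $\tau+\theta\cdot I/\ell$.

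Put $w=y+\mathrm i\eta$. On $f(t)w^a\bar w^b\tau^c\hbar^e$, this derivative acts by

$$f\mapsto f'+\mathrm i\,\ell^{-1}\theta\cdot(b-a)\,f.$$

By (6), this map is invertible on periodic functions when $a\ne b$. When $a=b$ it is invertible on periodic functions of mean zero. We can thus replace the symbol of weight $j$ by its average over $t$ and the angles of $w$, using a unique real periodic symbol of average zero.

The average is a real polynomial in $(\tau,I,\hbar)$. Its quantization is a real polynomial in $(\hbar D_t,\hat I,\hbar)$, homogeneous of the same degree and equal to the original at $\hbar=0$. By induction there are symmetric periodic $V_j\in\mathcal D_j$ such that

$$e^{\operatorname{ad}V_{2K}}\cdots e^{\operatorname{ad}V_3}(\tilde H_2+\dots+\tilde H_{2K})\equiv Z(\hbar D_t,\hat I,\hbar),\tag{8}$$

where $Z$ is $\tau+\theta\cdot I/\ell$ plus terms of degrees $2,\dots,K$.

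Solving $Z=0$ for $\tau$ gives a real polynomial $G(I,\hbar)$ of degree at most $K$, without constant term, such that $Z(-G,I,\hbar)=O(|(I,\hbar)|^{K+1})$. Define

$$P_g(x,\hbar)=\frac{\ell}{2\pi}\Big(1-G\big(x+\tfrac\hbar2\mathbf 1,\hbar\big)\Big)+\kappa\hbar.$$

The construction uses finitely many derivatives of $g$, ordinary differential equations and the nonzero denominators in (6). The coefficients are therefore $C^1$ in $g$.

Let $m$ be as in (a) and put $\rho=\|P_g(\hbar m,\hbar)/\hbar\|_{\mathbb T}$. By (7), an admissible $\tau$ lies within $2\pi\hbar\rho/\ell$ of $-G(\hbar m+\frac\hbar2\mathbf 1,\hbar)$. For this choice, $\tau=O(\hbar^\delta)$ and

$$\|Z(\hbar D_t,\hat I,\hbar)\,v_{\tau,m}\|=O(\hbar\rho+\hbar^{\delta K}).\tag{9}$$

**Step 4: undoing the formal conjugations.** The operator $\Omega=(\hbar D_t)^2+(\sum_j\hat I_j)^2$ has weight four and is diagonal in the basis (7). Expressing $y$ and $\hbar D_y$ through creation and annihilation operators gives

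$$\|Bv\|\le C_B\|\Omega^{j/4}v\|,\qquad B\in\mathcal D_j.\tag{10}$$

Let $E$ be the finite-rank spectral projector onto $\{\Omega\le1\}$. Call a family of unit vectors $v$ in its range *localized* if $\|\Omega^iv\|=O(\hbar^{2\delta i})$ for every integer $i\ge0$. The vectors in (9) are localized, uniformly in $m$. For localized $v$, (10) and interpolation give

$$\|Bv\|=O(\hbar^{\delta j/2}),\qquad B\in\mathcal D_j.\tag{11}$$

For periodic $B,B'$ of any weights and all large $i$, we also have $\|B'(1-E)Bv\|\le C\|\Omega^iBv\|$. Hence

$$\|B'(1-E)Bv\|=O(\hbar^\infty).\tag{12}$$

Let $V\in\mathcal D_j$ be symmetric and periodic with $j\ge3$. For localized $v$, set $v_s=e^{\mathrm isEVE/\hbar}v$, $0\le s\le1$. Then

$$\partial_s\Omega^iv_s=\frac{\mathrm i}\hbar EVE\,\Omega^iv_s+\frac{\mathrm i}\hbar E[\Omega^i,V]v_s.$$

The first term preserves the norm. By (10), and since $\Omega\le1$ on the range of $E$, the second has norm at most $C\|\Omega^iv_s\|$. Gronwall's inequality shows that $v_s$ is localized.

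Now let $B$ be a periodic operator with weights at most $2K$, and let $B_s$ be $e^{s\operatorname{ad}V}B$ truncated to these weights. Then $\partial_sB_s-(\operatorname{ad}V)B_s$ has only weights above $2K$. Using (11) and (12),

$$\partial_s(EB_sv_s)=\frac{\mathrm i}\hbar EVE\,(EB_sv_s)+O(\hbar^{\delta K}).$$

Consequently

$$\|B_1v_1\|=\|Bv\|+O(\hbar^{\delta K}).\tag{13}$$

Apply this successively with $V=-V_{2K},\dots,-V_3$, starting from $v_{\tau,m}$. By (8) and (9), we obtain a localized $v$ with

$$\|(\tilde H_2+\dots+\tilde H_{2K})v\|=O(\hbar\rho+\hbar^{\delta K}).\tag{14}$$

We can also take $B=f(t)$ in (13), in which case $B_1-f$ has positive weight. This shows that, for smooth periodic $f$,

$$\|fv\|^2=\frac1\ell\int_0^\ell|f|^2\,dt+o(1).\tag{15}$$

**Step 5: return to the manifold.** Conjugation by $\hat T$ preserves weights, so $\hat Tv$ also satisfies (11). The difference $H-\sum_{j\le2K}H_j$ is a finite sum of terms $O(|y|^a)(\hbar D_y)^b(\hbar D_t)^c\hbar^e$ of total weight above $2K$. The same holds for the commutator of $H$ with a radial cutoff $\chi(y)$ equal to one near zero. By (14), the function

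$$u=|g|^{-1/4}\chi(y)\,e^{\mathrm it/\hbar}\,\hat T(t)v$$

satisfies $\|(\hbar^2\mathcal L_g-1)u\|=O(\hbar\rho+\hbar^{\delta K})$ on the tube.

Transfer $u$ to $\mathcal M$ by summing over the boundedly many sheets of the immersed tube. This operation commutes with $\mathcal L_g$, so the estimate persists. If the tube is thin, its part over a simple interval is covered only once. By (15), the transferred function has norm bounded below. The spectral theorem proves (a).

**Step 6: surjectivity.** The constant term of $P_g(\cdot,0)$ is $\ell/2\pi$, and it varies when the metric is scaled. For $1\le k\le K$, vary $p$ in the direction

$$\dot p=\chi(t)\,(\zeta\cdot y)^{2k}\,\xi^2,$$

with $\chi$ supported in a simple interval. This variation vanishes to second order on $\{y=0\}$. It also vanishes to second order on $\{\xi=0\}$, which contains the geodesics normal to $\gamma$ by the Gauss lemma. It therefore preserves $\gamma$, $\ell$ and the Fermi coordinates. It changes $H$ only in weights at least $2k$, and the change in weight $2k$ is $\frac12\chi(t)(\zeta\cdot y)^{2k}$.

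Let $q(t,\zeta)$ be given by (4) for the matrix $T(t)$. After the substitution in Step 2, $\zeta\cdot y$ becomes $\sum_j\sqrt{2I_jq_j(t,\zeta)}\cos\psi_j$, where $\psi_j$ are shifted angle variables. The angular average of its $2k$-th power is

$$A_k(t,\zeta,I)=\sum_{|a|=k}\frac{(2k)!}{2^k(a!)^2}\,q(t,\zeta)^aI^a.$$

It follows that the variation of $P_g(x,0)$ is

$$-\frac1{4\pi}\int\chi(t)A_k(t,\zeta,x)\,dt+\text{terms of degree above }k.$$

For $k\ge2$ this is the averaging in Step 3. For $k=1$ it is the first-order perturbation formula for the simple multipliers, which says that $\theta\cdot I/\ell$ changes by the average of the added quadratic Hamiltonian.

Let $\chi$ approach a Dirac mass at a time $t_1$ that is near the base point and is not a self-intersection. By regularity and continuity, the image of $q(t_1,\cdot)$ contains an open set. The functions $\zeta\mapsto q(t_1,\zeta)^a$ are then linearly independent. As $\zeta$ varies, the polynomials $A_k(t_1,\zeta,\cdot)$ therefore span all homogeneous polynomials of degree $k$. This holds for each $k\le K$, and the triangular structure proves (b). ∎

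### C. Values of a random polynomial modulo one

**Lemma 3.** *Fix $0<\varepsilon<1$ and integers $r\ge1$ and $K\ge2r-1$. Put $\delta=\varepsilon/(2n(2r+1))$. Let $\mathcal B$ be a bounded ball in the space of real polynomials of degree at most $K$ on $\mathbb R^n$. As $\hbar\to0$, the set of $P\in\mathcal B$ such that*

$$\|P(\hbar m)/\hbar\|_{\mathbb T}>\hbar^{n-\varepsilon}\quad\text{for all }m\in\mathbb N_0^n\text{ with }|m|_\infty\le2r\hbar^{\delta-1}\tag{16}$$

*has Lebesgue measure $O(\hbar^{\varepsilon r/2})$.*

*Proof.* Give the coefficients of $P$ a probability density that is bounded below on $\mathcal B$ and whose Fourier transform is supported in the unit ball. A product of sufficiently dilated Fejér kernels has these properties. It suffices to bound the probability of (16).

Let $M=\hbar^{\delta-1}$ and $s=\lceil\hbar^{-2r\delta}\rceil$. Define $r$ blocks

$$\Gamma_j=s\mathbb Z^n\cap\big([(2j-1)M,\,2jM]\times[0,M]^{n-1}\big),\qquad1\le j\le r.$$

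Each block has at least $c(M/s)^n\ge c'\hbar^{-n+\varepsilon/2}$ points. The rescaled points $x=\hbar m$ lie in a bounded set. Two of them are at least $\hbar^{1-2r\delta}$ apart if they come from the same block, and at least $\hbar^\delta$ apart otherwise.

Take distinct rescaled points $x_i$, with at most two from each block. We claim that the values $P(x_i)/\hbar$ are independent and uniform modulo one. The polynomial

$$L_i(x)=\prod_{j\ne i}\frac{(x-x_j)\cdot(x_i-x_j)}{|x_i-x_j|^2}$$

has degree at most $2r-1$, equals one at $x_i$, and vanishes at the other points. Its coefficients are bounded by

$$C\hbar^{-(1-2r\delta)}\hbar^{-(2r-2)\delta}=C\hbar^{-1+2\delta}.$$

For a nonzero integer vector $\nu$, consider the functional $P\mapsto\sum_i\nu_iP(x_i)/\hbar$. Testing it on an $L_i$ with $\nu_i\ne0$ shows that its norm is at least $c\hbar^{-2\delta}$. For small $\hbar$ it lies outside the Fourier support of the density. All nontrivial Fourier coefficients of the joint law modulo one therefore vanish, which proves the claim.

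Let $X_j$ count the $m\in\Gamma_j$ with $\|P(\hbar m)/\hbar\|_{\mathbb T}\le\hbar^{n-\varepsilon}$. Its mean is $e_j=2\hbar^{n-\varepsilon}|\Gamma_j|\ge c\hbar^{-\varepsilon/2}$. Each term in the expansion of $\prod_j(X_j-e_j)^2$ involves at most two points from each block. Its expectation is thus the same as for fully independent values, and

$$\mathbb E\prod_{j=1}^r(X_j-e_j)^2\le\prod_{j=1}^re_j.$$

On the event (16) every $X_j$ vanishes, so the product equals $\prod_je_j^2$. By Markov's inequality, the event has probability at most $\prod_je_j^{-1}=O(\hbar^{\varepsilon r/2})$. ∎

### D. Conclusion of the proof

Fix $0<\varepsilon<1$. Choose an integer $r\ge4d/\varepsilon$, take $\delta$ as in Lemma 3, and choose $K\ge2r-1$ with $\delta K\ge d$.

By Lemma 1 and the localization principle, it suffices to work near a metric with a regular closed geodesic. Let $P_g$ be given by Lemma 2. By part (b), there is $J$ such that $\omega'\mapsto P_g(\cdot,0)$ is a submersion throughout a neighborhood of that metric. Fix the tail $(\omega_i)_{i>J}$.

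Near any value of $\omega'$, complete this submersion to a diffeomorphism by adding linear coordinates. We have $P_g(\cdot,\hbar)=P_g(\cdot,0)+O(\hbar)$ in $C^1$. On a small ball independent of $\hbar$, the completed map therefore stays injective for small $\hbar$, with Jacobian bounded below and bounded image. By Lemma 3, the set of $\omega'$ in this ball for which $P_g(\cdot,\hbar)$ satisfies (16) has measure $O(\hbar^{2d})$.

Take $\hbar_i=i^{-1/d}$. The exceptional measures are then $O(i^{-2})$. By the Borel–Cantelli lemma, for almost every $\omega'$ in the ball, (16) fails for all large $i$. Lemma 2(a) gives

$$\operatorname{dist}\big(\hbar_i^{-2},\operatorname{spec}\mathcal L_g\big)\le C\hbar_i^{-2}\big(\hbar_i^{1+n-\varepsilon}+\hbar_i^{\delta K}\big)=O(\hbar_i^{d-2-\varepsilon}).$$

The points $\hbar_i^{-2}=i^{2/d}$ have spacing $O(\hbar_i^{d-2})$. Hence every large $\lambda$ lies within $O(\lambda^{1-d/2+\varepsilon/2})$ of the spectrum. Taking $\lambda$ to be the midpoint of $[\lambda_k,\lambda_{k+1}]$, which is comparable to $\lambda_k$ by Weyl's law, proves (2).

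Countably many balls cover the slice, so the localization principle gives (2), for this $\varepsilon$, for almost every metric satisfying Assumption 1. Intersecting over $\varepsilon=1/2,1/3,\dots$ proves Theorem 1. ∎
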